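# The price of the cut-off in local linear regression with a functional predictor

Claude

*Autonomous unpublished manuscript*

**Abstract**

The functional local linear estimator regresses the response on $J$ basis coefficients of the curves lying in a small ball, which contains on average $k$ of the $n$ sample curves. We determine how its variance depends on $J$. For a Gaussian predictor of infinite rank, at almost every curve and for any basis, we find an asymptotic equivalent of the conditional variance. It holds for $J\le(1-\delta)k$ and, under a spectral condition, for the minimum norm fit with $J>k$. Suppose that the covariance eigenvalues decay like $j^{-\alpha}$ and that $J\le(1-\delta)k$. Then, with the eigenbasis, the variance has order $1/k$ if and only if $J=O((\log(n/k))^{\alpha/(\alpha+1)})$, and at a randomly drawn curve no fixed basis allows a larger cut-off. The proofs rest on a coupling, uniform over all directions, between the curves in a small ball and an explicit Gaussian sample.

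**Keywords:** Functional data, local linear regression, small ball probability, Gaussian coupling, double descent.

**AMS Classification:** 62G08 (62R10, 60G15)

## 1 Introduction

A regression method for curves has to decide how many features of each curve it will use. Consider the model
$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where the $X_i$ are independent copies of a random element $X$ of $L^2[0,1]$. The errors are independent, centred, of variance $\sigma^2>0$, and independent of $\mathbf X=(X_1,\dots,X_n)$. Baíllo and Grané (2007) estimate $m(x)$ by the intercept $a$ that minimizes
$$\sum_{i=1}^n\Big(Y_i-a-\sum_{j=1}^Jb_j\langle X_i-x,\phi_j\rangle\Big)^2K(\|X_i-x\|/h), \tag{1}$$
where $\{\phi_j\}$ is an orthonormal basis and $J$ is a cut-off. Throughout we write
$$\varphi_x(h)=P\{\|X-x\|\le h\},\qquad k=n\varphi_x(h),\qquad L=\log(n/k).$$

Their theorem bounds the variance by $O_P(1/k)$, so a large $J$ appears to cost nothing. Yet in their Table 1 the prediction error about doubles between $J=2$ and $J=10$. We ask what the cut-off really costs. Two familiar answers compete. At the centre of a symmetric cloud, each additional slope costs the intercept almost nothing. At a typical member of the cloud, $J$ slopes multiply the variance by about $J$. The curve $x$ is the centre of the ball, but it is far from the mean of the curves in the ball.

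The variance is known exactly to first order in fixed finite dimension (Ruppert and Wand 1994) and for the functional kernel estimator, that is, for $J=0$ (Ferraty, Mas and Vieu 2007). For functional local linear estimators, Berlinet, Elamine and Mas (2011) give an upper bound involving a regularization parameter. Ferraty and Nagy (2022) and Huang and Ruppert (2021) obtain the order $1/k$ under conditions on local moments and on the tuning parameters. We know of no asymptotic equivalent, and no lower bound reflecting the cost of a growing $J$. Sharp formulas do exist for global least squares (Hastie, Montanari, Rosset and Tibshirani 2022, Cheng and Montanari 2024). Our formula has the same shape as theirs. The new difficulty is that the rows of the design are conditioned on a rare event that ties all their coordinates together.

For Gaussian predictors we show that these rows can be replaced by a Gaussian sample. Its covariance is the one suggested by exponential tilting, with a correction of rank one that affects the leading term of the variance. Consider eigenvalues of order $j^{-\alpha}$, the eigenbasis, a typical curve $x$ and $J=o(k)$. Then the cut-off multiplies the variance by
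$$1+\mathrm{const}\cdot J^{\alpha+1}/L^{\alpha}\quad\text{if } J\ll L,\qquad\qquad J\quad\text{if } J\gg L .$$
So the first familiar answer is right for $J\ll L^{\alpha/(\alpha+1)}$ and the second for $J\gg L$. We also find the transition between them and the behaviour beyond $J=k$.

Section 2 describes the estimator and the quantities that govern it. The results are stated in Section 3 and applied to two designs in Section 4. All proofs are in the Appendix.

## 2 Local linear smoothing with an arbitrary cut-off

### 2.1 The weights

Let $X$ take values in an infinite-dimensional closed subspace $H$ of $L^2[0,1]$ with orthonormal basis $\{\phi_j\}$. Let $\Pi$ be the projection onto $H_J=\mathrm{span}(\phi_1,\dots,\phi_J)$, with $H_\infty=H$. Relabel the curves in the ball $B(x,h)$ as $X_1,\dots,X_N$, and put $K_i=K(\|X_i-x\|/h)$. Under the assumptions below their projections are almost surely in general position, and the estimator is $\hat m(x)=\sum_{i\le N} w_iY_i$ with the following weights.

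If $J<N$, weighted least squares gives the vector $w$ that minimizes $\sum w_i^2/K_i$ subject to
$$\sum w_i=1,\qquad \sum w_i\,\Pi(X_i-x)=0. \tag{2}$$

If $N\le J\le\infty$, the minimum of (1) is zero and we choose the minimizer with the smallest $\|b\|$. Then $w$ minimizes $\|\sum w_i\Pi(X_i-x)\|$ subject to $\sum w_i=1$. Indeed, $b$ lies in the span of the differences $\Pi(X_i-X_l)$, and the minimizing combination is orthogonal to that span.

In both cases
$$\mathrm{Var}(\hat m(x)\mid\mathbf X)=\sigma^2V,\qquad V:=\|w\|^2 .$$

### 2.2 The local mean and covariance

Let $\gamma$ be a centred Gaussian law on $H$ whose covariance $\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and orthonormal eigenbasis $\{e_j\}$. For $\theta>0$, the law proportional to $e^{-\theta\|y-x\|^2/2}\gamma(dy)$ is $N(x-z,\Sigma)$, where
$$z=(I+\theta\Gamma)^{-1}x,\qquad \Sigma=\Gamma(I+\theta\Gamma)^{-1}.$$
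This tilting is standard in small ball theory; see Dereich (2003) for balls with random centres. For small $h$, let $\theta$ be the unique solution of
$$\mathrm{tr}\,\Sigma+\|z\|^2=h^2 . \tag{3}$$
Then $\theta\to\infty$ as $h\to0$. The covariance that we need is
$$\Omega=\Sigma-\frac{\Sigma z\otimes\Sigma z}{\frac12\mathrm{tr}\,\Sigma^2+\langle z,\Sigma z\rangle}. \tag{4}$$
The correction arises because the curves in the ball lie very close to its boundary, which restricts their fluctuations along $z$.

Let $\Omega_J=\Pi\Omega\Pi$, acting on $H_J$, and define
$$Q=\Omega_J(\Omega_J+\kappa)^{-1},\qquad \Delta=\|\Omega_J^{1/2}(\Omega_J+\kappa)^{-1}\Pi z\|^2 .$$
Here $\kappa=0$ if $J\le k$, and otherwise $\kappa>0$ is determined by $\mathrm{tr}\,Q=k$. When $J\le k$ we have $\mathrm{tr}\,Q^2=J$, and $\Delta$ is the squared Mahalanobis distance in $H_J$ from $x$ to the local mean $x-z$.

## 3 Asymptotic behaviour

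We write $\simeq$ when a ratio tends to 1 in probability, and $\asymp$ when it stays between two positive constants with probability tending to 1. Put $u_j=\langle x,e_j\rangle^2/\lambda_j$. The first two hypotheses concern the kernel and the design.

**(B1)** $K$ is nonincreasing on $[0,\infty)$ and $c_I1_{[0,1]}\le K\le C_I1_{[0,1]}$ for some positive $c_I,C_I$.

**(B2)** The law of $X$ has a density $f$ with respect to $\gamma$.

The next one concerns the point $x\in H$. If $f$ is continuous, it holds for almost every trajectory of $X$, by the strong law of large numbers.

**(B3)** The averages $p^{-1}\sum_{j\le p}u_j$ are bounded by some $M<\infty$. As $h\to0$, the supremum and the $\gamma$-average of $f$ over $B(x,h)$ tend to the same finite positive limit.

**Theorem 1:** *Assume (B2) and (B3). Let $h\to0$ and $N\to\infty$, at any relative speed. Independent curves $X_1,\dots,X_N$ with the law of $X$ given $X\in B(x,h)$ can be coupled with independent $U_1,\dots,U_N\sim N(x-z,\Omega)$ so that*
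$$\sup_{v\in H\setminus\{0\}}\frac{\sum_{i\le N}\langle v,X_i-U_i\rangle^2}{N\,\langle v,\Omega v\rangle}\longrightarrow0\quad\text{in probability.}$$

Since the supremum runs over all of $H$, one coupling serves every basis and every cut-off.

**Theorem 2:** *Assume (B1)–(B3), $h\to0$ and $k\to\infty$. Let $0\le J=J_n\le\infty$ satisfy $\mathrm{tr}\,Q^2\le(1-\delta)k$ for a fixed $\delta\in(0,1)$. Then, for any basis,*
$$V\simeq\frac{1+\Delta}{k-\mathrm{tr}\,Q^2}.$$
*In particular, $V\simeq(1+\Delta)/(k-J)$ whenever $J\le(1-\delta)k$.*

The formula becomes explicit under one more hypothesis, whose second part again holds for almost every trajectory.

**(B4)** $\lambda_j\sim\lambda j^{-\alpha}$ for some $\lambda>0$ and $\alpha>1$, and $p^{-1}\sum_{j\le p}u_j\to1$.

Let $\rho(t)=1/(1+t^\alpha)$ and
$$D=\frac{2\sin(\pi/\alpha)}{\pi(1-\alpha^{-2})}\,L,\qquad F(t)=\int_0^t(1-\rho)+\frac{\big(\int_0^t\rho(1-\rho)\big)^2}{\frac12\int_0^\infty\rho^2+\int_t^\infty\rho^2(1-\rho)} .$$
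Then $F(t)\sim t^{\alpha+1}/(\alpha+1)$ as $t\to0$ and $F(t)\sim t$ as $t\to\infty$. The second term of $F$ comes from the correction in (4).

**Corollary:** *Assume (B1)–(B4), $h\to0$, $k\to\infty$ and $\phi_j=e_j$. Fix $\delta\in(0,1)$.*

*(i) If $J\le(1-\delta)k$, then*
$$V\simeq\frac{1+D\,F(J/D)}{k-J}.$$
*In this range, $V=O_P(1/k)$ if and only if $J=O(L^{\alpha/(\alpha+1)})$.*

*(ii) If $(1+\delta)k\le J\le\infty$, then*
$$V\asymp\frac1k+\Big(1\wedge\frac kL\Big)\Big(1\wedge\frac JL\Big)^{\alpha-1}.$$

*(iii) If $L^{\alpha/(\alpha+1)}\ll k\ll L$ and $J/k\to r\in(0,\infty)\setminus\{1\}$, then*
$$V\simeq\frac{(k/D)^\alpha}{\alpha+1}\cdot\frac{r^\alpha(r\wedge1)}{|r-1|}.$$

Thus, if $J/k$ stays away from 1, the variance tends to zero exactly when $\min(J/k,\,k/L)\to0$. In (iii) it peaks at $r=1$, falls until $r=\alpha/(\alpha-1)$, and then rises again.

The threshold in (i) is not a defect of the eigenbasis or of least squares.

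**Theorem 3:** *Assume (B1) and (B2). Let $x$ be a copy of $X$, independent of the sample, for which (B3) and (B4) hold almost surely. Let $h\to0$ and $J$ be nonrandom. Suppose that, almost surely, $J/L^{\alpha/(\alpha+1)}\to\infty$ and $J\le(1-\delta)k$ for large $n$. Then, for every nonrandom basis,*
$$(k-J)\,V\ \ge\ (1-o_P(1))\,D\int_0^{J/D}(1-\rho)\ \longrightarrow\ \infty .$$
*The same bound holds for any weights on the ball that satisfy (2).*

The eigenbasis attains this bound asymptotically when $J/L$ tends to $0$ or to $\infty$, and within a constant factor otherwise.

For the bias we prove only an upper bound.

**Proposition:** *Under the assumptions of Theorem 2, if $m$ has Lipschitz constant $\Lambda=\Lambda_n$ on $B(x,h)$, then*
$$E(\hat m(x)\mid\mathbf X)-m(x)=O_P\Big(\Lambda\big(h+\sqrt{(1+\Delta)/\theta}\,\big)\Big).$$
*In cases (i) and (ii) of the Corollary this is $O_P(\Lambda h)$ whenever $J\wedge k=O(L)$.*

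Suppose that $m$ has a Lipschitz gradient and that $J=O(L)$ in case (i). By (2) we may subtract $\langle\Pi\nabla m(x),\cdot\rangle$ from $m$, so the bias is $O_P(h\|(I-\Pi)\nabla m(x)\|+h^2)$. Hence the usual bias bound survives up to $J\asymp L$, where the variance has already grown by a factor of order $L$.

## 4 Examples

**The simulation design.** Baíllo and Grané (2007) simulate 50 terms of a Gaussian series with $\lambda_j\propto j^{-2}$. For the full series, and likewise for Brownian motion, $D=8L/(3\pi)$. With the eigenbasis and $J=o(k\wedge L)$, at almost every curve,
$$\mathrm{Var}(\hat m(x)\mid\mathbf X)\simeq\frac{\sigma^2}{k}\Big(1+\frac{3\pi^2}{64}\,\frac{J^3}{L^2}\Big).$$
This agrees qualitatively with the small cut-offs selected in their experiments. We make no quantitative claim for their sample sizes.

**Uniformly smooth curves.** Their theorem assumes a uniformly bounded derivative of order $\nu\ge1$, which excludes Gaussian laws but is compatible with (B2). Let $\phi_j=e_j$ be the trigonometric basis and $\lambda_j=j^{-\alpha}$, with $\nu+\frac12<s<\frac{\alpha-1}2$. Condition $\gamma$ on $\|y\|_s^2:=\sum j^{2s}\langle y,e_j\rangle^2\le1$. Their hypotheses (A2)–(A4) then hold at almost every $x$, and so do (B3) and (B4), as checked at the end of the Appendix.

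Take $m=0$, $J\asymp h^{-2/\nu}$ and $k\asymp h^{-4}$, so that their bound for the mean squared error is $O_P(h^4)$. Since $h^2\asymp L^{1-\alpha}$ by (12) below, we have $L\ll J\ll k$. The Corollary shows that the true order is $Jh^4$. The theorem of that working paper therefore needs an upper restriction on $J$.

## Appendix

The letters $c,C$ denote positive constants not depending on $n$, and "w.h.p." means with probability tending to 1. We use three known results.

**Talagrand's inequality** (Talagrand 1996): *Let $P_0$ be the standard Gaussian law on $\mathbb R^{\mathbb N}$. A law with density at most $A$ with respect to $P_0$ can be coupled with $P_0$ so that the mean squared $\ell^2$ distance is at most $2\log A$.*

**Gaussian matrices** (see Davidson and Szarek 2001): *Let $G$ be an $N\times J$ standard Gaussian matrix. If $J\le N$, its singular values lie within $\sqrt J+O_P(1)$ of $\sqrt N$. For any $J$ and $0\le Q\le I$, $\|GQ^{1/2}\|\le\sqrt N+\sqrt{\mathrm{tr}\,Q}+O_P(1)$.*

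**Gordon's comparison** (Thrampoulidis, Oymak and Hassibi 2015): *Let $G$ be as above and let $g,\tilde g$ be independent standard Gaussian vectors. For compact sets $S,T$ and a continuous $\psi$, put*
$$\Phi=\min_{v\in S}\max_{e\in T}\{v'Ge+\psi(v,e)\},\qquad \Phi^*=\min_{v\in S}\max_{e\in T}\{\|v\|g'e+\|e\|\tilde g'v+\psi(v,e)\}.$$
*Then $P\{\Phi<a\}\le2P\{\Phi^*\le a\}$. If $S,T$ are convex and $\psi$ is convex-concave, also $P\{\Phi>a\}\le2P\{\Phi^*\ge a\}$.*

Writing a norm as a maximum over the unit ball, we apply this to
$$\Phi=\min_{\|v\|\in \mathcal I}\|y-R^{1/2}G'v\|,\qquad \Phi^*=\min_{t\in \mathcal I}\ \min_{\|p\|\le t\|\tilde g\|}\|y+tR^{1/2}g-R^{1/2}p\|, \tag{5}$$
with $R$ positive definite and $\mathcal I\subset[0,\infty)$ compact. The second inequality is available for $\mathcal I=[0,2]$. Truncation extends both inequalities to $J=\infty$ when $R$ has finite trace.

Let $\mu_j$ be the eigenvalues of $\Sigma$, and put $\rho_j=\theta\mu_j\in(0,1)$ and $z_j=\langle z,e_j\rangle$. Then $\theta z_j^2=u_j\rho_j(1-\rho_j)$. Define
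$$\tau^2=2\sum\rho_j^2,\qquad \ell=-2\theta\Sigma^{1/2}z/\tau .$$
As $h\to0$ we have $\tau\to\infty$. Since $\rho_j$ decreases, summation by parts and (B3) give $\|\ell\|^2\le4\tau^{-2}\sum u_j\rho_j^2\le2M$. Consequently
$$\Omega=\Sigma^{1/2}(I+\ell\otimes\ell)^{-1}\Sigma^{1/2},\qquad \Sigma/(1+2M)\le\Omega\le\Sigma. \tag{6}$$

In the coordinates $y=x-z+\Sigma^{1/2}\xi$ the tilted law is $P_0$. By (3),
$$S(\xi):=\theta(\|y-x\|^2-h^2)=\tau\,(q(\xi)+l(\xi)),$$
where $q(\xi)=\tau^{-1}\sum\rho_j(\xi_j^2-1)$ and $l(\xi)=\sum\ell_j\xi_j$. Hence $\gamma$ conditioned on the ball becomes
$$P_S=Z^{-1}\chi(S)\,P_0,\qquad \chi(s)=\tfrac12e^{s/2}1_{\{s\le0\}},$$
where $Z$ is a normalizing constant. Let $P_\ell\propto e^{-l^2/2}P_0$, the centred Gaussian law with covariance $(I+\ell\otimes\ell)^{-1}$.

**Lemma:** *Under (B3), as $h\to0$, we have $Z\asymp1/\tau$. There is a coupling of $\xi\sim P_S$ and $\eta\sim P_\ell$ such that $\xi-\eta=d+r$, with*
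$$E\|d\|^4=O(1),\qquad \sup_{\|v\|=1}E\langle v,d\rangle^2\to0,\qquad E\|r\|^2\to0 .$$

**Proof of the lemma:** We undo the conditioning by a small random dilation. Let $T_t\eta=(e^{-t\rho_j/\tau}\eta_j)_j$. Since $\sum\rho_j<\infty$, the substitution $\xi=T_t\eta$ turns $P_0(d\xi)$ into $W_t(\eta)P_0(d\eta)$, where
$$\log W_t(\eta)=\sum_j\Big[-\frac{t\rho_j}{\tau}+\frac{\eta_j^2}{2}\big(1-e^{-2t\rho_j/\tau}\big)\Big].$$
Put $q_1(\eta)=2\tau^{-2}\sum\rho_j^2\eta_j^2$ and $l_1(\eta)=\sum\ell_j\rho_j\eta_j$. Differentiation gives
$$\partial_tq(T_t\eta)=-q_1(T_t\eta),\qquad \partial_tl(T_t\eta)=-l_1(T_t\eta)/\tau,\qquad \partial_t\log W_t(\eta)=q(T_t\eta).$$

Let $\mathcal G_s$ be the set where $|q|$, $|l|$, $|l_1|$ and $\tau|q_1-1|$ are all at most $s$, and fix $s=\tau^{1/10}$. These are Gaussian polynomials of degree at most two with bounded second moments, so each of their moments is bounded. Thus $P_0(\mathcal G_s^c)=O(\tau^{-2})$.

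For $\eta\in\mathcal G_{Cs}$ and $|t|\le Cs$ we have $q_1(T_t\eta)=1+O(s/\tau)$. By the Cauchy–Schwarz inequality, also $l_1(T_t\eta)=l_1(\eta)+O(|t|)$. Integrating the derivatives, with $q=q(\eta)$ and $l=l(\eta)$, we obtain
$$q(T_t\eta)=q-t+O(s^2/\tau),\quad l(T_t\eta)=l+O(s^2/\tau),\quad \log W_t=tq-t^2/2+O(s^3/\tau). \tag{7}$$
In particular there is $C_0\ge1$ such that $T_{-t}\mathcal G_s\subset\mathcal G_{C_0s}$ for $|t|\le2s$.

Let $\mathsf n$ be the standard normal density, and consider the measure
$$\chi(S(\xi))\,\mathsf n(t-l(\xi))\,P_0(d\xi)\,dt, \tag{8}$$
whose mass is $Z$. Put $\eta=T_{-t}\xi$. The set $\mathcal G=\{\eta\in\mathcal G_{C_0s},\ |t|\le3C_0s\}$ contains $\{\xi\in\mathcal G_s,\ |t-l(\xi)|\le s\}$, so its complement has mass $O(\tau^{-2})$.

On $\mathcal G$, write $S_t=S(T_t\eta)=\tau(q+l-t)+O(s^2)$. By (7), the density of (8) with respect to $P_0(d\eta)\,dt$ is
$$\chi(S_t)\,\mathsf n(l)\,e^{t(q+l-t)+O(s^3/\tau)}=\chi(S_t)\,\mathsf n(l)\,e^{O(s|S_t|/\tau)+O(s^3/\tau)} .$$
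The map $t\mapsto S_t$ has derivative $-\tau(1+O(s/\tau))$, and its range contains $[-\tau s/2,0]$. Integrating out $t$ therefore gives $\tau^{-1}\mathsf n(l)(1+O(\tau^{-1/2}))$, uniformly on $\mathcal G_{C_0s}$. Since $\int\mathsf n(l)\,dP_0=(2\pi(1+\|\ell\|^2))^{-1/2}$, we get $Z\asymp1/\tau$. Moreover, once (8) is normalized, $\xi$ has law $P_S$ and the law of $\eta$ is within $O(\tau^{-1/2})$ of $P_\ell$ in total variation.

Note also that $P_S\{|S|>s\}\le Z^{-1}e^{-s/2}$. A maximal coupling now provides $\xi\sim P_S$, $\eta\sim P_\ell$ and an event $\mathcal E$ with $\varepsilon:=P(\mathcal E^c)=O(\tau^{-1/2})$, on which $\xi=T_t\eta$, $(\eta,t)\in\mathcal G$ and $|S(\xi)|\le s$.

Let $d=(\xi-\eta)1_{\mathcal E}$. On $\mathcal E$ we have $|t|\le|q(\eta)|+|l(\eta)|+1$ and $\|d\|\le C|t|$, so $E\|d\|^4=O(1)$. For a unit vector $v$, on $\mathcal E$,
$$\langle v,d\rangle=-\frac t\tau\sum v_j\rho_j\eta_j+O(t^2/\tau).$$
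Hence $E\langle v,d\rangle^2=O(s^4/\tau^2)$, uniformly in $v$.

Given $\mathcal E^c$, both $\xi$ and $\eta$ have densities at most $C\tau/\varepsilon$ with respect to $P_0$. On this event we couple them afresh, through $P_0$, by Talagrand's inequality. The marginals do not change, and $r=(\xi-\eta)1_{\mathcal E^c}$ satisfies $E\|r\|^2\le8\varepsilon\log(C\tau/\varepsilon)\to0$. □

**Proof of Theorem 1:** By (B3), the conditional law of $X$, in the coordinates $\xi$, has density at most $1+o(1)$ with respect to $P_S$. Reweight the coupling of the lemma by this density. The moment bounds persist, and $\eta$ now has density at most $1+o(1)$ with respect to $P_\ell$. The law $P_\ell$ is the image of $P_0$ under an invertible linear contraction. So Talagrand's inequality restores it with a displacement of mean square $o(1)$, which we add to $r$.

Take $N$ independent copies and set $U_i=x-z+\Sigma^{1/2}\eta_i$. Let $\mathbf d$ and $\mathbf r$ be the operators with rows $d_i$ and $r_i$. Then $E\|\mathbf r\|^2\le NE\|r\|^2=o(N)$ and
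$$E\|\mathbf d\|^4\le\sum_{i,l}E\langle d_i,d_l\rangle^2\le NE\|d\|^4+N^2E\|d\|^2\sup_{\|v\|=1}E\langle v,d\rangle^2=o(N^2).$$
Since $\langle v,X_i-U_i\rangle=\langle\Sigma^{1/2}v,d_i+r_i\rangle$, the result follows from (6). □

We record two by-products. First, $E\|X_1-U_1\|^2=O(1/\theta)$, because $\|\Sigma\|\le1/\theta$. Second, $\|X_1-x\|/h\to1$ in probability, because $|S|\le s$ w.h.p. and $\theta h^2\ge\tau^2/2$.

**Proof of Theorem 2:** Since $N/k\to1$ in probability, we may condition on the indices in the ball and treat $N\sim k$ as nonrandom. By Theorem 1, the vectors $\Pi(X_i-x+z)$ are the rows of $(G+\mathbf E)\Omega_J^{1/2}$, where $G$ is standard Gaussian and $\|\mathbf E\|=o_P(\sqrt k)$.

Let $w^0$ be the weights for $\mathbf E=0$ and the uniform kernel. In an orthonormal basis of $\mathbb R^N$ starting with $\mathbf 1/\sqrt N$, write $w^0=(N^{-1/2},v)$, and split $G$ into its first row $g_0$ and the rest $G_1$. Put $\beta=k-\mathrm{tr}\,Q^2\ge\delta k$.

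*Case 1: $J\le(1-\delta)k$.* Let $y=\Omega_J^{-1/2}\Pi z$, so that $\|y\|^2=\Delta$. Then $v$ is the shortest solution of $G_1'v=y-g_0/\sqrt N$. By the inverse Wishart law, $\|y-g_0/\sqrt N\|^2/\|v\|^2$ is $\chi^2_{N-J}$. Therefore
$$\|w^0\|^2=\frac1N+\frac{\Delta+J/N+o_P(1+\Delta)}{N-J}\simeq\frac{1+\Delta}{k-J}.$$

By rotation invariance, the singular values of $(\mathbf 1,G)$ are distributed as those of a Gaussian matrix with one column rescaled by $1+o_P(1)$. They are thus all of order $\sqrt k$ w.h.p. The pseudoinverse is Lipschitz on well-conditioned matrices, so the shortest solution $w^1$ of (2) satisfies $\|w^1-w^0\|=o_P(\|w^0\|)$.

For a general kernel put $\mathbf D=\mathrm{diag}(K(1-)/K_i)$. The difference $w-w^1$ solves the homogeneous version of (2), so it is orthogonal to both $w^1$ and $\mathbf Dw$. Hence
$$(w-w^1)'\mathbf D(w-w^1)=(w-w^1)'(I-\mathbf D)w^1,$$
and so $\|w-w^1\|\le C\|(I-\mathbf D)w^1\|$. The entries $\mathbf D_{ii}$ are bounded and tend to 1 in probability, so $\sum(1-\mathbf D_{ii})^4=o_P(N)$. The direction of $v$ is uniform, so $\sum(w_i^0)^4=O_P(\|w^0\|^4/N)$ in the original coordinates. The Cauchy–Schwarz inequality gives $\|(I-\mathbf D)w^0\|=o_P(\|w^0\|)$, which settles this case.

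*Case 2: $J>k$.* As $\mathrm{tr}\,Q^2\ge k^2/J$, we have $J>N$ for large $n$. Rescale so that $\kappa=1$, and write $z,\Omega$ for $\Pi z,\Omega_J$. Let $\omega_j$ and $q_j=\omega_j/(1+\omega_j)$ be the eigenvalues of $\Omega$ and $Q$. Put $y=(I-Q)^{1/2}z$, so that $\Delta=\|Q^{1/2}y\|^2$.

*Step 1: removing $\mathbf E$.* Write the residual $z-\Omega^{1/2}G'w^0$ as $(I-Q)^{1/2}(y+p)$, and let $\bar p=(p_0,p)$, where $p_0$ is a Lagrange multiplier. The optimality conditions are
$$A\bar p=-k^{-1/2}GQ^{1/2}y,\qquad A'(\sqrt k\,w^0)+B\bar p=(1,Qy), \tag{9}$$
where $A=k^{-1/2}(\mathbf 1,GQ^{1/2})$ and $B=\mathrm{diag}(0,I-Q)$. The right-hand sides have norm $O_P(\sqrt{1+\Delta})$. Replacing $G$ by $G+\mathbf E$ changes them by $o_P(\sqrt{1+\Delta})$ and changes $A$ by $o_P(1)$. So $k\|w-w^0\|^2=o_P(1+\Delta)$, provided that the system (9) has an inverse of bounded norm w.h.p.

We check the conditions of Brezzi (1974). First, $\|A\|\le C$ w.h.p. Next apply (5) with $y=0$, $R=Q$ and $\mathcal I=\{1\}$. Projecting on $Q^{1/2}g$ gives
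$$\Phi^*\ge\|Q^{1/2}g\|-\frac{\|\tilde g\|\,\|Qg\|}{\|Q^{1/2}g\|}\ge\sqrt k\,\big(1-\sqrt{1-\delta}-o_P(1)\big).$$
Hence $AA'\ge cI$ w.h.p.

Finally, at most $(1-\delta/2)k$ indices have $q_j>1-\delta/4$. As in Case 1, the corresponding columns of $A$, together with the first column, have least singular value at least $c$. For $\bar p\in\ker A$, the norm of these coordinates is therefore at most $C$ times that of the others, on which $B\ge\delta/4$. Thus $\langle\bar p,B\bar p\rangle\ge c\|\bar p\|^2$ on $\ker A$.

Now the first equation of (9) determines the component of $\bar p$ orthogonal to $\ker A$. The second equation, projected on $\ker A$, determines the other component, and it then determines $\sqrt k\,w^0$. Each of these operations is bounded, as required.

*Step 2: the Gaussian problem.* The vector $v$ minimizes $\|\tilde z-\Omega^{1/2}G_1'v\|$, where $\tilde z=z-\Omega^{1/2}g_0/\sqrt N$. Put
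$$\tilde\Delta=\sum\frac{\omega_j\tilde z_j^2}{(1+\omega_j)^2}=\|Q^{1/2}y-Qg_0/\sqrt N\|^2=\Delta+1-\beta/k+o_P(1+\Delta).$$
It suffices to prove $\|v\|^2\simeq\tilde\Delta/\beta$, for then $\|w^0\|^2=1/N+\|v\|^2\simeq(1+\Delta)/\beta$. Condition on $g_0$. Since $v$ is linear in $\tilde z$, we may rescale $\tilde z$ so that $\tilde\Delta=\beta$. We must show that $\|v\|\to1$ in probability.

Let $\Phi^*(t)$ be the inner minimum in (5), with $\tilde z$ in place of $y$ and $R=\Omega$. Put $\zeta=\tilde z+t\Omega^{1/2}g$. For fixed $r\in[\frac12,2]$, Lagrangian relaxation gives, uniformly in $t\le2$,
$$\Phi^*(t)^2\ge\sum\frac{r\zeta_j^2}{\omega_j+r}-rt^2\|\tilde g\|^2=\Psi(r)+t^2\Theta(r)+o_P(k),$$
where
$$\Psi(r)=\sum\frac{r\tilde z_j^2}{\omega_j+r},\qquad \Theta(r)=r\Big(\sum\frac{\omega_j}{\omega_j+r}-k\Big).$$
The error is $o_P(k)$ because the random terms have variance $O(k)$.

We have $\Psi'(1)=\beta$, $\Theta(1)=0$ and $\Theta'(1)=-\beta$, and both second derivatives are $O(k)$ on $[\frac12,2]$. Fix $\varepsilon\in(0,1)$. Take $r=1+c\varepsilon$ if $t<1$ and $r=1-c\varepsilon$ if $t>1$, with $c$ small. Then for some $c_1>0$, w.h.p.,
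$$\Phi^*(t)^2\ge\Psi(1)+c_1\varepsilon^2k\quad\text{for all } t\le2 \text{ with } |t^2-1|\ge\varepsilon .$$

For an upper bound take $t^2=1+\varepsilon'$, with $\varepsilon'>0$ small, and $p=\Omega^{1/2}(I+\Omega)^{-1}\zeta$. Then $\|p\|^2=t^2k-\varepsilon'\beta+o_P(k)$, so $p$ is feasible w.h.p. It gives
$$\Phi^*(t)^2\le\|(I+\Omega)^{-1}\zeta\|^2=\Psi(1)+\varepsilon'\beta+o_P(k).$$
Choose $\varepsilon'<c_1\varepsilon^2/2$. The two comparison inequalities show that w.h.p. the minimizer over $\|v\|\le2$ satisfies $|\|v\|^2-1|<\varepsilon$. It is interior, so by convexity it is the global minimizer. □

**Proof of the corollary:** Put $D_0=(\lambda\theta)^{1/\alpha}$, so that $\rho_j\asymp1\wedge(D_0/j)^\alpha$. Let $J/D_0\to t\in[0,\infty]$ and $p\ge1$. Dominated convergence and summation by parts give
$$D_0^{-1}\sum_{j\le J}\rho_j^p\to\int_0^t\rho^p,\qquad D_0^{-1}\sum_{j\le J}u_j\rho_j^p\to\int_0^t\rho^p. \tag{10}$$
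Undoing the tilt gives $\gamma(B(x,h))=2Ze^{\theta h^2/2}\int e^{-\theta\|y-x\|^2/2}\gamma(dy)$. By the lemma and (B3),
$$L=\tfrac12\sum_j\big[\log(1+\theta\lambda_j)-\rho_j+u_j\rho_j^2\big]+O(\log\tau). \tag{11}$$
Let $I_\alpha=\int_0^\infty\rho=(\pi/\alpha)/\sin(\pi/\alpha)$. Then $\int_0^\infty\rho^2=(1-1/\alpha)I_\alpha$ and $\int_0^\infty\log(1+t^{-\alpha})\,dt=\alpha I_\alpha$. So (3), (10) and (11) yield
$$D\sim D_0,\qquad \theta h^2\sim(1+1/\alpha)I_\alpha D_0 . \tag{12}$$

(i) The Sherman–Morrison formula gives
$$\Delta=\sum_{j\le J}u_j(1-\rho_j)+\frac{\big(\sum_{j\le J}u_j\rho_j(1-\rho_j)\big)^2}{\frac12\sum_j\rho_j^2+\sum_{j>J}u_j\rho_j^2(1-\rho_j)} .$$
Call the first sum $s_J$, and pass to a subsequence along which $J/D\to t$. If $0<t<\infty$, apply (10). If $t=\infty$, then $s_J\sim J$ and the second term is $O(D)$. If $t=0$, then $1-\rho_j\sim1/(\theta\lambda_j)$ uniformly in $j\le J$. Summation by parts then gives $1+s_J\sim1+J^{\alpha+1}/((\alpha+1)D^\alpha)$, while the second term is $O(s_J^2/D)=o(1+s_J)$. In every case $1+\Delta\sim1+DF(J/D)$.

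(ii) By (6), the ordered eigenvalues of $\Omega_J$ satisfy $\omega_j\asymp\mu_j$. Let $J_1=J\wedge\lceil2(D\vee k)\rceil$, so that $J_1\ge(1+\delta)k$. Then $\omega_j\asymp\omega_{J_1}$ for $k/2<j\le J_1$, and $\sum_{k/2<j\le J}\omega_j\le CJ_1\omega_{J_1}$. The equation $\mathrm{tr}\,Q=k$ implies
$$k\ge\frac{J_1\omega_{J_1}}{\omega_{J_1}+\kappa},\qquad \frac k2\le\sum_{k/2<j\le J}q_j\le\frac{CJ_1\omega_{J_1}}{\kappa}.$$
Hence $\kappa\asymp\omega_{J_1}J_1/k$. It follows that $1-q_j\ge c$ for $j>k/2$. So $k-\mathrm{tr}\,Q^2=\sum q_j(1-q_j)\ge ck$, and Theorem 2 applies.

By Sherman–Morrison, the $j$th coordinate of $(\Omega_J+\kappa)^{-1}\Pi z$ is $z_j(1+a\mu_j)/(\mu_j+\kappa)$, for a number $a$ with $0\le a\le2\|z\|^2/\mathrm{tr}\,\Sigma^2=O(\theta)$. Since $a\mu_j=O(1)$, (6) gives
$$\Delta\asymp\sum_{j\le J}u_j(1-\rho_j)\Big(\frac{\mu_j}{\mu_j+\kappa}\Big)^2 .$$
For $j\le J_1$ the fraction has order $k/J_1$, so these terms contribute a quantity of order $(k^2/J_1)(1\wedge J_1/D)^\alpha$. Further terms occur only if $J_1\ge2D$, and they contribute $O(k^2/J_1)$. Treating $k\le D$ and $k>D$ separately gives (ii).

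(iii) For $r<1$ use (i). For $r>1$, note that $J=o(D)$ implies $\|\theta\Omega_J-I\|\to0$. Thus $\theta\kappa\to r-1$, $\mathrm{tr}\,Q^2\sim k/r$ and
$$\Delta\sim r^{-2}\theta\|\Pi z\|^2\sim\frac{J^{\alpha+1}}{r^{2}(\alpha+1)D^\alpha}\to\infty .$$
Theorem 2 gives the result. □

**Proof of Theorem 3:** The uniform kernel gives the shortest solution of (2), and Theorem 2 holds for almost every $x$. So it suffices to bound $\Delta$ from below in probability. By absolute continuity we may do this for $x\sim\gamma$. By (12), $\theta/\theta_0\to1$ almost surely for some nonrandom $\theta_0$. Let $\Sigma_0$ be the corresponding value of $\Sigma$.

Choose a basis $v_1,\dots,v_J$ of $H_J$ such that the $\psi_i=\Sigma_0^{1/2}v_i$ are orthonormal, and set $\zeta(\vartheta)=(\langle v_i,(I+\vartheta\Gamma)^{-1}x\rangle)_{i\le J}$. Since $\Omega\le\Sigma\le(1+o(1))\Sigma_0$,
$$\Delta=\sup_{v\in H_J\setminus\{0\}}\frac{\langle v,z\rangle^2}{\langle v,\Omega v\rangle}\ge(1-o(1))\|\zeta(\theta)\|^2 .$$
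The vector $\zeta(\theta_0)$ is centred Gaussian, with covariance $(\langle\psi_i,(I-\theta_0\Sigma_0)\psi_l\rangle)_{i,l}\le I$. By Ky Fan's principle its trace $T$ satisfies
$$T\ge\sum_{j\le J}\frac1{1+\theta_0\lambda_j}\sim D\int_0^{J/D}(1-\rho)\to\infty .$$
As the variance of $\|\zeta(\theta_0)\|^2$ is at most $2T$, we have $\|\zeta(\theta_0)\|^2\simeq T$.

For $|\log(\vartheta/\theta_0)|\le1$, the covariance of $\vartheta\,\partial_\vartheta\zeta(\vartheta)$ is at most $C$ times that of $\zeta(\theta_0)$. Integrating, for $\varepsilon\le1$,
$$E\sup_{|\log(\vartheta/\theta_0)|\le\varepsilon}\|\zeta(\vartheta)-\zeta(\theta_0)\|\le C\varepsilon\sqrt T .$$
Hence $\|\zeta(\theta)\|^2\simeq T$ as well. □

**Proof of the proposition:** Extend $m$ from the ball to $H$ with the same Lipschitz constant, and put $\bar m=Em(U_1)$. By (3) and (6), $|\bar m-m(x)|\le\Lambda h$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,m(U_1)\le\Lambda^2/\theta$. Together with $E\|X_1-U_1\|^2=O(1/\theta)$, this yields $E(m(X_1)-\bar m)^2=O(\Lambda^2/\theta)$. Since $\sum w_i=1$,
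$$\Big(\sum w_im(X_i)-\bar m\Big)^2\le V\sum_{i\le N}(m(X_i)-\bar m)^2=O_P\big(\Lambda^2(1+\Delta)/\theta\big).$$
In the Corollary, $\Delta=O(J\wedge k)$ and $\theta h^2\asymp L$, which proves the last assertion. □

**Verification for Section 4:** In the second example almost every $x$ has $\|x\|_s<1$, and there $f$ attains its maximum. The conditions on the $u_j$ hold by absolute continuity. It remains to show that $\|y-x\|_s\to0$ in probability under $\gamma$ conditioned on $B(x,h)$. By the lemma, $y-x=-z+\Sigma^{1/2}(\eta+d+r)$, so
$$E\|y-x\|_s^2\le C\Big(\|z\|_s^2+\sum j^{2s}\mu_j\Big).$$
Both terms tend to zero by dominated convergence. □
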